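\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\head}[1]{\par\vspace{0.1in}\noindent{\bf #1}}
\allowdisplaybreaks

\title[The weak recovery threshold under query constraints]{The Weak Recovery Threshold of General Block Models under Arbitrary Query Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mazumdar and Saha asked how the recovery thresholds of the stochastic block model change when only some entries of the adjacency matrix can be queried, adaptively. We answer this question for weak recovery. Consider any block model with a fixed number of clusters, of arbitrary proportions and connection pattern, whose expected degrees are equal and tend to infinity at any rate. Impose any constraint on the set of queried pairs, such as a total budget, a budget per element, pair-dependent prices, or locality. We prove that the information theoretic threshold for fully adaptive algorithms equals that of the best query set fixed in advance. This includes models with many or unequal clusters, whose threshold lies strictly below the Kesten--Stigum bound. For a same-cluster oracle with any fixed number of equally likely clusters, a budget of a fraction $c$ of all pairs multiplies the critical signal-to-noise ratio by exactly $1/\sqrt c$, and a budget of $cn$ queries for each of the $n$ elements multiplies it by exactly $1/c$. The assumption of growing degrees cannot be removed.
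\end{abstract}

\maketitle

\section{Introduction}

In clustering with noisy queries \cite{MS}, a set of $n$ elements has a hidden partition, and an algorithm asks an unreliable oracle whether two elements lie in the same part. Once the algorithm has a rough idea of the clusters, adaptivity is clearly useful, since queries can be directed at the doubtful elements. This paper is about the stage before that. Can adaptivity help an algorithm obtain its first correlation with the truth?

There is reason to think that it can. Early answers make some groups of elements look more like clusters than others, and the algorithm may follow up on them through order $n^2$ rounds. A gain of any constant factor would move the threshold. We show that there is no such gain.

\head{Clustering with a Faulty Oracle.}
When each answer is wrong with probability $\frac12-\lambda$, Mazumdar and Saha \cite{MS} showed that recovering $k$ balanced clusters takes $nk/\lambda^2$ queries, up to a logarithmic factor. Later polynomial time algorithms \cite{PZ,XH,MPZ} come close to this, with an additive term that pays for clustering an initial sample. For two clusters, Giraud, Issartel, Leh\'ericy and Lerasle \cite{GILL} showed that a constant fraction of the first $O(\lambda^{-4})$ queries of any strategy go across the clusters. Their result is the closest to ours that we know. It locates an initial phase up to a constant factor. The adaptive query complexity of detecting a planted dense subgraph is likewise known up to a constant factor \cite{HMP}.

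\head{Stochastic Block Model (SBM).}
If all pairs are queried, the answers form an SBM. For two equal clusters, weak recovery is possible exactly above the Kesten--Stigum bound; see the survey \cite{Abbe}. For growing degrees the model is equivalent to a Gaussian one \cite{DAM}, whose threshold was found by Lelarge and Miolane \cite{LM}. With many clusters, or two sufficiently unequal ones, this threshold is strictly below the Kesten--Stigum bound \cite{BMVVX,LM}. These analyses use the independence of the observations given the labels. That independence is lost when we condition on an adaptively chosen query set. Mazumdar and Saha proposed determining the thresholds of the adaptively queried SBM, also under locality constraints \cite[Sections 1 and 4.1]{MS}.

\head{Adaptive Sampling.}
Yun and Proutiere \cite{YP} studied a model in which pairs can be resampled, and showed that adaptivity can improve the rate at which the error vanishes. Basu et al.\ \cite{BMOT} studied exact recovery with neighborhood queries. Both works concern signals far stronger than weak recovery needs.

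\head{Contributions.} We study the following problem.

\begin{problem}[{\sf Weak-Query-Cluster}]
Fix $k\ge2$, a probability vector $\pi\in(0,1)^k$, and a symmetric $k\times k$ matrix $\kappa$ with $\kappa\pi=0$, scaled so that $(\sqrt{\pi_a\pi_b}\,\kappa(a,b))_{a,b}$ has spectral norm $1$. The elements $u\in[n]$ have independent labels $\sigma_u\sim\pi$, which define clusters $V_1,\dots,V_k$. Given the labels, the oracle answers a pair $\{u,v\}$ with $1$ with probability
\[
p+\delta\sqrt{p(1-p)}\,\kappa(\sigma_u,\sigma_v),
\]
and with $0$ otherwise, independently over pairs. Asking again does not change an answer. The parameters $p=p_n$ and $\delta=\delta_n>0$ satisfy
\[
n\delta^2\to s\in(0,\infty),\qquad np(1-p)\to\infty .
\]
A \emph{constraint} $\cG=(\cG_n)$ is any sequence of nonempty families of graphs on $[n]$ that are closed under deleting edges. An algorithm is \emph{$\cG$-constrained} if its queried pairs always form a graph in $\cG_n$. It knows the parameters and outputs a set $S\subseteq[n]$. Its \emph{advantage} is
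\[
\frac1n\,\E\max_a\big||S\cap V_a|-\pi_a|S|\big| .
\]
It achieves \emph{weak recovery} if the advantage does not tend to $0$.
\end{problem}

Here $s$ is the signal-to-noise ratio, and $s=1$ is the Kesten--Stigum bound for the fully observed model. The condition $\kappa\pi=0$ says that all clusters have the same expected degree. Without it, degrees already correlate with the labels. The oracle of \cite{MS} with equally likely clusters is the case $\kappa(a,b)=k\mathbf 1\{a=b\}-1$.

The threshold is defined by a Gaussian experiment without adaptivity. For a symmetric matrix $B$ with nonnegative entries, let $N(B)$ consist of the observations $\sqrt{B_{uv}}\,\kappa(\sigma_u,\sigma_v)+g_{uv}$, $u<v$, where the $g_{uv}$ are independent standard Gaussians. Let $F(B)$ be the KL divergence of the law of $N(B)$ from that of pure noise. Identifying graphs with their adjacency matrices, put
\[
s^*(\cG)=\sup\Big\{s'\ge0:\ \max_{A\in\cG_n}F(s'A/n)=o(n)\Big\}.
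\]

\noindent$\bullet$ {\it Lower Bound (Section~\ref{sec:lb}).} If $s<s^*(\cG)$, no $\cG$-constrained algorithm achieves weak recovery, whatever its running time and number of rounds (Theorem~\ref{thm:lb}). This is our main result.

\smallskip\noindent$\bullet$ {\it Information-Theoretic Optimal Algorithm (Section~\ref{sec:alg}).} If $s>s^*(\cG)$, a non-adaptive algorithm succeeds (Theorem~\ref{thm:ub}). We make no claim of computational efficiency.

\smallskip\noindent$\bullet$ {\it Query Budgets (Section~\ref{sec:budget}).} For semidefinite $\kappa$ we compute $s^*(\cG)$ under total and per-element budgets, in terms of the known threshold for full observation (Theorem~\ref{thm:budget}). We also show that adaptivity can lower the threshold when degrees are bounded.

\section{Lower bound for adaptive queries}\label{sec:lb}

\begin{theorem}[{\sf Weak-Query-Cluster} Lower Bound]\label{thm:lb}
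If $s<s^*(\cG)$, then the advantage of every (randomized, adaptive) $\cG$-constrained algorithm tends to $0$.
\end{theorem}

We show that an algorithm with no correlation at some time still has none $\theta n^2$ queries later, for a fixed $\theta>0$. Correlation could appear by a jump, or it could grow continuously from zero. Lemma~\ref{lem:stable} excludes a jump, by exchanging the adaptive answers for non-adaptive Gaussian observations. Lemmas~\ref{lem:replica} and~\ref{lem:spread} exclude continuous growth, by an entropy inequality for several samples from the posterior.

Several of our tools are borrowed. Weak side information is a standard way to remove correlations \cite{Mon,Eld}. Trading observations of pairs for observations of single elements is the interpolation method \cite{Gue,BM}. The use of many samples to pay for a union bound of size $e^{O(n)}$ is inspired by Subag's work on spin glasses \cite{Sub}.

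\subsection{Preliminaries}
Fix $s<s^*(\cG)$ and a $\cG$-constrained algorithm. Positive constants $C,c_0$ depend only on $\pi,\kappa,s,\cG$ and may change from line to line. Times $t=t(n)$ are deterministic. Auxiliary parameters stay fixed as $n\to\infty$ unless we say otherwise.

By fixing the best random seed, we may assume that the algorithm is deterministic. We let it run for exactly $n^2$ steps. In step $j$ it either asks a new pair or is idle. Write $\kappa_{uv}=\kappa(\sigma_u,\sigma_v)$, and let $\kappa_j$ be this value for the pair asked in step $j$. In an idle step, $\kappa_j=0$ and the answer is an independent bit with law $\mu_0=\mathrm{Bernoulli}(p)$. Put $\xi(y)=(y-p)/\sqrt{p(1-p)}$. Given $\sigma$ and the past, the $j$th answer $y_j$ has density $1+\delta\kappa_j\xi$ with respect to $\mu_0$. The degree assumption gives $\delta\max|\xi|\to0$.

Let $Y_t=(y_1,\dots,y_t)$, let $\nu_t=\law(\sigma\mid Y_t)$, and let $A_t$ be the graph queried up to time $t$.

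\head{Measuring correlation.}
Choose $\phi:[k]\to\mathbb R^{k-1}$ with mean zero and identity covariance under $\pi$, and put $x_u=\phi(\sigma_u)$. Then $\kappa_{uv}=x_u^T\Lambda x_v$ for a symmetric matrix $\Lambda$ with $\|\Lambda\|=1$. For any data $D$, let $\sigma'$ be a conditionally independent copy of $\sigma$ given $D$, and define
\[
\Pi=\frac1n\sum_u x_ux_u'^{\,T},\qquad
\Phi(D)=\E\|\Pi\|_F^2=\frac1{n^2}\sum_{u,v}\E\big(\E[x_u\cdot x_v\mid D]\big)^2 .
\]
More data can only increase $\Phi$. We have $\sum_{u,v}\kappa_{uv}\kappa'_{uv}=n^2\,\mathrm{tr}(\Pi^T\Lambda\Pi\Lambda)$ and $\E[\mathrm{tr}\,\Pi\mid D]=|\E[x\mid D]|^2/n$, where $x=(x_u)_u$. Hence
\begin{equation}\label{eq:phi}
\sum_{u,v}\E\big(\E[\kappa_{uv}\mid D]\big)^2\le n^2\Phi(D),\qquad
\E\Big(\frac{|\E[x\mid D]|^2}{n}\Big)^2\le k\,\Phi(D).
\end{equation}
The advantage of $S$ is within constant factors of $\E|\sum_{u\in S}x_u|/n$. If $S$ is computed from $D$, then $\E|\sum_{u\in S}x_u|^2\le n^2\sqrt{\Phi(D)}$ by Cauchy--Schwarz. So it suffices to prove $\Phi(Y_{n^2})\to0$.

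\head{Gaussian observations.}
For a real random vector $D$, let $\cK(D\mid X)$ be the expected KL divergence of $\law(D\mid X)$ from the standard Gaussian law. The chain rule gives
\begin{equation}\label{eq:chain}
\begin{split}
\cK(D,D'\mid X)&=\cK(D\mid X)+\cK(D'\mid X,D),\\
\cK(D\mid X,X')&=\cK(D\mid X)+I(D;X'\mid X).
\end{split}
\end{equation}
An observation of $f(\sigma)$ with \emph{strength} $b$ is $\sqrt b\,f(\sigma)+g$, with fresh standard Gaussian noise $g$. Suppose $D$ consists of observations of bounded functions $f_i$, determined by $X$, with strengths $b_i$. Then $I(\sigma;D\mid X)\le\frac12\E\sum_ib_if_i^2$, and by \cite{GSV,PP},
\begin{equation}\label{eq:immse}
\frac{\partial\cK(D\mid X)}{\partial b_i}=\frac12\E\big(\E[f_i\mid X,D]\big)^2,\qquad
\frac{\partial^2\cK(D\mid X)}{\partial b_i\,\partial b_j}=\frac12\E\,\Cov(f_i,f_j\mid X,D)^2 .
\end{equation}
So $\cK$ is nondecreasing in the strengths. It is jointly convex in them by the Schur product theorem.

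Let $Z_\varepsilon$ consist of observations of all coordinates of $x$ with strength $\varepsilon$. Let $W_\beta$ consist of observations of all $x_u\cdot x_v$, $u<v$, with strength $\beta/n$. Integrating \eqref{eq:immse} gives, for all $X,X'$ that do not depend on $\varepsilon$,
\begin{gather}
\cK(W_\beta\mid X)\ge\tfrac14\beta n\,\Phi(X)-O(1),\label{eq:W}\\
\int_0^{\varepsilon_0}\E\sum_{u,v}\|\Cov(x_u,x_v\mid X,Z_\varepsilon)\|_F^2\,d\varepsilon\le kn,\label{eq:pin}\\
\int_0^{\varepsilon_0}\E\big|\E[x\mid X,X',Z_\varepsilon]-\E[x\mid X,Z_\varepsilon]\big|^2d\varepsilon
=2I(Z_{\varepsilon_0};X'\mid X)\le2I(\sigma;X'\mid X).\label{eq:susc}
\end{gather}

\head{Two standard tools.}
The \emph{entropy inequality} is $\E_\mu f\le\KL(\mu\|\nu)+\log\E_\nu e^f$. We identify a partition of $[n]$ with the orthogonal projection $P$ that averages over its parts. The weak regularity lemma \cite{FK}, in its simultaneous form, says the following. For any $L$ graphs on $[n]$ and any $\gamma>0$, there is a partition $P$ with at most $J=J(\gamma,L)$ parts such that each of the graphs $A$ satisfies
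\begin{equation}\label{eq:reg}
|y^T(A-PAP)y'|\le\gamma n^2\qquad\text{for all }y,y'\in[-1,1]^n .
\end{equation}

\subsection{Four lemmas}
We first record what $s<s^*(\cG)$ implies for a fixed graph.

\begin{lemma}\label{lem:fixed}
There are constants $\beta>0$ and $\rho<1$ such that, uniformly over $A\in\cG_n$ and $\varepsilon\in[0,1]$,
\begin{enumerate}
\item[(a)] $\cK(N(\delta^2A),W_\beta,Z_\varepsilon)\le C\varepsilon^2n+o(n)$;
\item[(b)] $\delta^2\|A\|\le\rho$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $s<s_1<s_2<s^*(\cG)$. Put $B=s_1A/n$ and $\alpha=(1-s_1/s_2)/2$. By convexity,
\[
\cK(N(B),W_\beta,Z_\varepsilon)\le F(s_2A/n)+\cK(W_{\beta/\alpha})+\cK(Z_{\varepsilon/\alpha}).
\]
The first term is $o(n)$. For the others use $\KL\le\log(1+\chi^2)$. With $\sigma,\sigma'$ independent, they are at most $\log\E\exp(\beta n\|\Pi\|_F^2/(2\alpha))$ and $n\log\E\exp(\varepsilon\, x_1\cdot x_1'/\alpha)$. The former is $O(1)$ for small $\beta$, because $\sqrt n\,\Pi$ is sub-Gaussian. The latter is at most $C\varepsilon^2n$. This proves (a), even with $B$ in place of $\delta^2A$.

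For (b), let $D=(N(B),Z_\varepsilon)$. The bound just proved and \eqref{eq:W} give $\Phi(D)\le C\varepsilon^2+o(1)$. Take a unit vector $e$ with $\Lambda e=\ell e$, where $\ell=\pm1$. Put $f_v=e\cdot x_v$ and $q_v=\E(\E[f_v\mid D])^2$. Fix $u$, let $D^u$ consist of the observations not involving $u$, and let $\hat f_v=\E[f_v\mid D^u]$. Consider the estimator
\[
T=\ell\sum_v\sqrt{B_{uv}}\,N(B)_{uv}\,\hat f_v+\sqrt\varepsilon\,e\cdot(Z_\varepsilon)_u .
\]
It is the sum of $T_0=\ell\sum_vB_{uv}\kappa_{uv}\hat f_v+\varepsilon f_u$ and uncorrelated noise of variance $v_u=\sum_vB_{uv}\E\hat f_v^2+\varepsilon$. Since $\sigma_u$ is independent of $D^u$ and the other labels, we have $\E f_uT=v_u$, and
\[
\E T_0^2\le2\varepsilon^2+2\,\E\sum_{v,w}B_{uv}B_{uw}\hat f_v\hat f_w\,\E[x_v\cdot x_w\mid D^u]\le2\varepsilon^2+C\Phi(D).
\]
The last step uses Cauchy--Schwarz and \eqref{eq:phi}. Thus $q_u\ge2\E f_uT-\E T^2\ge v_u-C\varepsilon^2-o(1)$.

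The observations of pairs containing $u$ carry $O(1)$ information. So \eqref{eq:susc} gives $\int_0^{\varepsilon_0}\sum_{v\ne u}(q_v-\E\hat f_v^2)\,d\varepsilon=O(1)$. Let $\bar q$ be the average of $q$ over $\varepsilon\in[0,\varepsilon_0]$. For a small constant $\varepsilon_0$, large $n$ and every $u$,
\[
\bar q_u\ge(B\bar q)_u+\varepsilon_0/2-C\varepsilon_0^2-o(1)>(B\bar q)_u .
\]
By Perron--Frobenius, $\|B\|\le1$. Any $\rho\in(s/s_1,1)$ now works.
\end{proof}

The next lemma says that an algorithm with no correlation cannot gain much from a little more information of any kind. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:stable}
If $\Phi(Y_t)\to0$, then every random variable $X$ satisfies
\[
\Phi(Y_t,X)\le C\,I(\sigma;X\mid Y_t)/n+o(1).
\]
\end{lemma}

The following inequality takes the place of the second moment method.

\begin{lemma}\label{lem:replica}
Fix $R$ and $M$, and let $t\le t'$. Let $Y_{t'}$ have any law whose density with respect to its true law is at most $M$. Let labelings $\sigma^1,\dots,\sigma^R$ be coupled with it in any way, and put $\Delta_j=\E\,\KL(\law(\sigma^1,\dots,\sigma^R\mid Y_j)\,\|\,\nu_j^{\otimes R})$. Then
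\[
\Delta_t\le\Delta_{t'}+\delta^2\sum_{a<b}\E\sum_{t<j\le t'}\kappa_j(\sigma^a)\kappa_j(\sigma^b)+o(n).
\]
\end{lemma}

\begin{proof}
Let $L(\sigma)=\prod_{t<j\le t'}(1+\delta\kappa_j(\sigma)\xi(y_j))$ and $\bar L=\E_{\nu_t}L$. Then $\nu_{t'}=\nu_tL/\bar L$. Given $Y_t$, the true density of the new answers with respect to independent $\mu_0$ bits is $\bar L$.

Define a reference experiment given $Y_t$. Draw the labelings from $\nu_t^{\otimes R}$, and continue the algorithm with answers of density $\zeta_j^{-1}\prod_a(1+\delta\kappa_j(\sigma^a)\xi)$. Since $\delta\max|\xi|\to0$, the normalizer is
\[
\zeta_j=1+\delta^2\sum_{a<b}\kappa_j(\sigma^a)\kappa_j(\sigma^b)+o(\delta^2).
\]
The reference joint density of labelings and new answers is $\nu_{t'}^{\otimes R}\bar L^R/\prod_j\zeta_j$. By data processing, $\Delta_t$ is at most the expected divergence of the given joint law from the reference law. That divergence is at most
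\[
\Delta_{t'}+\log M-(R-1)\,\E\log\bar L+\sum_j\E\log\zeta_j .
\]
Under the true law $1/\bar L$ has mean $1$, so $-\E\log\bar L\le\log M$ by Jensen's inequality. Finally, $\log\zeta_j\le\zeta_j-1$.
\end{proof}

As a first use, we show that correlations cannot be concentrated on recently queried pairs. It is important that the bound is proportional to $\Phi$.

\begin{lemma}\label{lem:spread}
For every $t'$ there is $\varepsilon=\varepsilon_n\le n^{-1/2}$ such that $D=(Y_{t'},Z_\varepsilon)$ has the following property. If $\theta\le1/16$ and $0\le t'-t\le\theta n^2$, then
\[
\delta^2\,\E\sum_{t<j\le t'}\big(\E[\kappa_j\mid D]\big)^2\le C\sqrt{h}\;n\,\Phi(D)+o(n),
\]
where $h$ is the binary entropy of $2\sqrt\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:pin}, choose $\varepsilon$ with $\E\sum_{u,v}\|\Cov(x_u,x_v\mid D)\|_F^2\le kn^{3/2}$. Note that $I(\sigma;Z_\varepsilon\mid Y_{t'})=o(n)$. Put
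\[
m_u=\E[x_u\mid D],\qquad q=\frac{|m|^2}n,\qquad q_\theta=\frac1n\max_{|S|\le2\sqrt\theta n}\sum_{u\in S}|m_u|^2 .
\]
We have
\begin{equation}\label{eq:pure}
(\E[\kappa_{uv}\mid D])^2\le2|m_u|^2|m_v|^2+C\|\Cov(x_u,x_v\mid D)\|_F^2 .
\end{equation}
In the graph queried between $t$ and $t'$, at most $2\sqrt\theta n$ elements have degree above $\sqrt\theta n$. The edges touching these elements contribute at most $n^2qq_\theta$ to $\sum|m_u|^2|m_v|^2$. So do the remaining edges, because their endpoints have small neighborhoods. By \eqref{eq:phi} it is therefore enough to show
\begin{equation}\label{eq:ui}
\E\,qq_\theta\le C\sqrt h\,\E q^2+o(1).
\end{equation}

Fix $r>0$ and $M$, and suppose that $\cE=\{r/2<q\le r\}$ has probability at least $1/M$. We claim that $\E[q_\theta\mid\cE]\le C\sqrt h\,r+o(1)$. If $r\ge\sqrt h$, this follows from $q_\theta\le C\sqrt\theta\le Ch$.

Otherwise let $R=\lceil\sqrt h/r\rceil$. Condition on $\cE$ and draw $R$ independent labelings from $\law(\sigma\mid D)$. Apply Lemma~\ref{lem:replica} between times $0$ and $t'$. By convexity, $\Delta_{t'}\le RM\,I(\sigma;Z_\varepsilon\mid Y_{t'})=o(n)$. So \eqref{eq:pure} gives
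\[
\Delta_0\le CR^2r^2n+o(n)\le Chn+o(n).
\]
Let $\bar x_u=R^{-1/2}\sum_ax_u^a$. Under the product prior these vectors are independent, and $\E e^{c_0|\bar x_u|^2}\le2$ for a constant $c_0$ independent of $R$. There are at most $e^{hn}$ sets of size at most $2\sqrt\theta n$. Jensen's inequality and the entropy inequality give
\[
c_0Rn\,\E[q_\theta\mid\cE]\le\E\Big[\max_{|S|\le2\sqrt\theta n}\ \sum_{u\in S}c_0|\bar x_u|^2\ \Big|\ \cE\Big]\le\Delta_0+Chn .
\]
This proves the claim.

Now let $r$ range over the powers of two. The levels with $r<1/M$, and those of probability below $1/M$, contribute at most $C/M$ to $\E\,qq_\theta$ in total. Sum the claim over the finitely many other levels. Letting $n\to\infty$ and then $M\to\infty$ gives \eqref{eq:ui}.
\end{proof}

\subsection{Proof of the lower bound}
The inductive step is the following.

\begin{lemma}\label{lem:window}
There is a constant $\theta>0$ such that, if $\Phi(Y_t)\to0$ and $0\le t'-t\le\theta n^2$, then $\Phi(Y_{t'})\to0$.
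\end{lemma}

\begin{proof}
Take $D=(Y_{t'},Z_\varepsilon)$ from Lemma~\ref{lem:spread}. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $D$, and put $z_u=x_u\otimes x'_u$. Let $\eta=(1-\rho)/2$ and define the quadratic form
\[
H(w)=\delta^2\sum_{u,v}(A_t)_{uv}\,w_u^T(\Lambda\otimes\Lambda)w_v+\frac\eta n\Big|\sum_uw_u\Big|^2 .
\]
Its matrix has entries of size at most $C/n$. By Lemma~\ref{lem:fixed}(b), its norm is at most $1-\eta$. Also,
\begin{equation}\label{eq:EH}
\tfrac12\E H(z)=\delta^2\,\E\sum_{j\le t}\kappa_j(\sigma)\kappa_j(\sigma')+\tfrac12\eta n\,\Phi(D).
\end{equation}

\head{Step 1: Small values of $H$ are bounded by entropy.}
Let $\Psi$ be the Cram\'er rate function of $x_1\otimes x_1'$ for two independent labels. This vector is bounded and has mean zero and identity covariance. So $\Psi(y)\ge c_0|y|^2$ for all $y$, and there is a constant $r_0>0$ such that $2\Psi(y)\ge(1-\eta/2)|y|^2$ for $|y|\le r_0$. We claim that for a small constant $\alpha>0$,
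\begin{equation}\label{eq:local}
H(w)\le2\alpha n\quad\Longrightarrow\quad\tfrac12H(w)\le\sum_u\Psi(w_u).
\end{equation}
This is clear if $c_0|w|^2\ge\alpha n$. Otherwise $S=\{u:|w_u|>r_0\}$ has size at most $C\alpha n$, and the rows of $H$ indexed by $S$ have Frobenius norm at most $C\sqrt\alpha$. For small $\alpha$ we then get
\[
H(w)\le(1-\eta)|w_{S^c}|^2+C\sqrt\alpha\,|w|^2\le(1-\eta/2)|w_{S^c}|^2+2c_0|w_S|^2,
\]
which proves \eqref{eq:local}.

\head{Step 2: Large values of $H$ are unlikely.}
Let $\cE=\{H(z)>\alpha n\}$. Let $X$ equal $(D,\sigma')$ on $\cE$, and a dummy symbol off $\cE$. On $\cE$, the posterior probability of the true $\sigma$ given $(Y_t,X)$ is $\Pr(\sigma\mid D)/\Pr(\cE\mid D,\sigma')$. Off $\cE$, it is at most $\nu_t(\sigma)/\Pr(\cE^c\mid Y_t)$. Since $y\log(1/y)\le1/e$,
\[
I(\sigma;X\mid Y_t)\le\E\big[\mathbf 1_\cE\log(L(\sigma)/\bar L)\big]+1 .
\]
Here $L$ is the likelihood ratio of the new answers and $Z_\varepsilon$ against pure noise, and $\bar L=\E_{\nu_t}L$.

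We have $-\E[\mathbf 1_\cE\log\bar L]\le\E[1/\bar L]=1$. The answers contribute at most $\delta\sum_{t<j\le t'}\kappa_j\xi(y_j)$ to $\log L(\sigma)$. This sum has drift $\delta^2\sum\kappa_j^2\le C\theta n$, and its martingale part has variance $O(n)$. The contribution of $Z_\varepsilon$ has $L^1$ norm $o(n)$. Hence $I(\sigma;X\mid Y_t)\le C\theta n\Pr(\cE)+o(n)$, and Lemma~\ref{lem:stable} gives
\[
\Phi(Y_t,X)\le C\theta\Pr(\cE)+o(1).
\]
On the other hand, $\mathbf 1_\cE H(z)$ is a linear combination of the variables $\kappa_{uv}$ and $x_u\cdot x_v$. Its coefficients are determined by $(Y_t,X)$ and have size at most $C\mathbf 1_\cE/n$. By Cauchy--Schwarz and \eqref{eq:phi},
\[
\alpha n\Pr(\cE)\le\E[\mathbf 1_\cE H(z)]\le Cn\sqrt{\Pr(\cE)\,\Phi(Y_t,X)} .
\]
So $\alpha^2\Pr(\cE)\le C\theta\Pr(\cE)+o(1)$. For a small constant $\theta$, this forces $\Pr(\cE)\to0$.

\head{Step 3: Paying for the choice of the query graph.}
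Let $P$, a function of $Y_t$, satisfy \eqref{eq:reg} for $A_t$. Then $|H(z)-H(Pz)|\le C\gamma n$. Put $\psi_P(z)=\sum_u\Psi((Pz)_u)\ge0$. For small $\gamma$, Steps 1 and 2 give
\begin{equation}\label{eq:Hpsi}
\tfrac12\E H(z)\le\E\psi_P(z)+C\gamma n+o(n).
\end{equation}
For a fixed partition, $Pz$ takes $n^{O(1)}$ values. Under the product prior, each value has probability at most $e^{-\psi_P(z)}$ by the Chernoff bound. So $e^{\psi_P}$ has prior mean at most $n^{O(1)}$.

Draw $R$ copies of the pair $(\sigma,\sigma')$, independently given $Y_t$, and let $z^1,\dots,z^R$ be the corresponding vectors. There are at most $J^n$ partitions. The entropy inequality, applied to $\max_{P'}\sum_a\psi_{P'}(z^a)$, yields
\[
R\,\E\psi_P(z)\le\Delta_0+n\log J+O(\log n),
\]
where $\Delta_0$ refers to all $2R$ labelings. Apply Lemma~\ref{lem:replica} between times $0$ and $t$. Each labeling has conditional law $\nu_t$, so $\Delta_t=R\,I(\sigma;\sigma'\mid Y_t)$. Two labelings from different copies contribute at most $\delta^2n^2\Phi(Y_t)=o(n)$. Therefore
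\[
\E\psi_P(z)\le I(\sigma;\sigma'\mid Y_t)+\delta^2\,\E\sum_{j\le t}\kappa_j(\sigma)\kappa_j(\sigma')+\frac{n\log J}R+o(n).
\]
Combine this with \eqref{eq:EH} and \eqref{eq:Hpsi}. The sums over $j\le t$ cancel. Letting $n\to\infty$, then $R\to\infty$, and then $\gamma\to0$, we obtain
\begin{equation}\label{eq:lower}
\tfrac12\eta n\,\Phi(D)\le I(\sigma;\sigma'\mid Y_t)+o(n).
\end{equation}

\head{Step 4: The new queries supply too little information.}
We have $I(\sigma;\sigma'\mid Y_{t'})\le I(\sigma;Z_\varepsilon\mid Y_{t'})=o(n)$. Apply Lemma~\ref{lem:replica} to $(\sigma,\sigma')$ between $t$ and $t'$, and then Lemma~\ref{lem:spread}:
\[
I(\sigma;\sigma'\mid Y_t)\le\delta^2\,\E\sum_{t<j\le t'}(\E[\kappa_j\mid D])^2+o(n)\le C\sqrt h\,n\,\Phi(D)+o(n).
\]
Choose $\theta$ so small that $C\sqrt h\le\eta/4$. Then \eqref{eq:lower} gives $\Phi(Y_{t'})\le\Phi(D)\to0$. None of the conditions on $\theta$ depends on $t$.
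\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We have $\Phi(Y_0)=O(1/n)$. At most $\lceil2/\theta\rceil$ applications of Lemma~\ref{lem:window} give $\Phi(Y_{n^2})\to0$. So the advantage tends to $0$.
\end{proof}

\section{Information-theoretic optimal algorithm}\label{sec:alg}

A single round of queries matches the lower bound.

\begin{theorem}\label{thm:ub}
If $s>s^*(\cG)$, then a non-adaptive $\cG$-constrained algorithm achieves weak recovery.
\end{theorem}

\head{Algorithm 1.}

\noindent{\it Phase 1: Querying.} Choose $A\in\cG_n$ maximizing $F(\delta^2A)$, and query all its edges.

\noindent{\it Phase 2: Sampling.} Draw $\sigma'$ from the posterior, and output one of its $k$ clusters uniformly at random.

\head{Analysis.} We use the usual comparison between Bernoulli and Gaussian observations \cite{DAM,LM}.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $Y$ be the answers, and let $K$ be the KL divergence of their law from that of independent $\mu_0$ bits. Replace the answers one at a time by Gaussian observations of strength $\delta^2$, changing the reference law accordingly. By the chain rule, only the conditional divergence of the replaced observation given the others changes. For both kinds of observation it equals $\frac12\delta^2\E(\E[\kappa_{uv}\mid\text{others}])^2+o(\delta^2)$, uniformly. This follows from Taylor expansion in one case and from \eqref{eq:immse} in the other. So $K=F(\delta^2A)+o(n)$, and $\limsup K/n>0$.

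The chain rule, the bound $\KL\le\chi^2$ and \eqref{eq:phi} give $K\le\delta^2n^2\Phi(Y)$. So $\limsup\Phi(Y)>0$. Finally,
\[
\Phi(Y)\le C\,\E\|\Pi\|_F\le\frac Cn\sum_{b=1}^k\E\Big|\sum_{u:\,\sigma'_u=b}x_u\Big|,
\]
which is at most a constant times the advantage.
\end{proof}

\section{Query budgets and the stochastic block model}\label{sec:budget}

Let $s_{\rm full}$ be the value of $s^*$ when all pairs may be queried.

\begin{theorem}\label{thm:budget}
Suppose $\kappa$ is positive or negative semidefinite, and let $0<c\le1$. For adaptive and non-adaptive algorithms alike, the weak recovery threshold is
\begin{enumerate}
\item[(a)] $s_{\rm full}/\sqrt c$, if at most $c\binom n2$ pairs may be queried;
\item[(b)] $s_{\rm full}/c$, if each element may appear in at most $cn$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b=\sqrt c$ in case (a) and $b=c$ in case (b). By Theorems~\ref{thm:lb} and~\ref{thm:ub}, we must show $s^*(\cG)=s_{\rm full}/b$. A clique on $\lfloor bn\rfloor$ elements is allowed, so $s^*(\cG)\le s_{\rm full}/b$.

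Conversely, let $s'b<s_{\rm full}$. Every allowed graph has $\|A\|\le bn$. Take $P$ as in \eqref{eq:reg}, so that $PAP/n\preceq bP$. Along the segment from $s'bP$ to $s'A/n$, the derivative of $F$ is, by \eqref{eq:immse},
\[
\frac{s'}4\,\E\sum_{u\ne v}(A/n-bP)_{uv}\,\kappa_{uv}\kappa'_{uv},
\]
where $\sigma'$ is a posterior sample. Since $\Lambda\otimes\Lambda\succeq0$, the matrix $(\kappa_{uv}\kappa'_{uv})$ is a Gram matrix of bounded vectors of bounded dimension. The omitted diagonal terms sum to $O(J)$. So the derivative is at most $C\gamma n+O(J)$.

The experiment $N(s'bP)$ consists of at most $J$ independent fully observed models, each with signal-to-noise ratio $s'b$. Hence $F(s'bP)=o(n)$. As $\gamma$ is arbitrary, $F(s'A/n)=o(n)$ uniformly in $A$.
\end{proof}

\begin{remark}
The theorem covers all two-cluster models of our problem, and the oracle of \cite{MS} with any fixed number of equally likely clusters. In these cases $s_{\rm full}$ is given by the finite-dimensional variational formula of \cite{LM}. For error probability $\frac12-\lambda$ we have $\delta\sim4\lambda/k$. So when $s>s_{\rm full}$, the critical number of adaptive queries is
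\[
(1+o(1))\,\frac{s_{\rm full}^2\,k^4}{512\,\lambda^4}.
\]
Here $s_{\rm full}=1$ for $k=2$ \cite{DAM}, and $s_{\rm full}$ has order $(\log k)/k$ for large $k$ \cite{BMVVX}.
\end{remark}

\subsection{Bounded degrees}
The assumption $np(1-p)\to\infty$ cannot be dropped. Take two equally likely clusters. Let the oracle answer $1$ with probability $2s/n$ inside a cluster, and never across clusters. Then $n\delta^2\to s$.

\begin{claim}
With $c\binom n2$ queries to this oracle, an adaptive algorithm achieves weak recovery if $s>1$. No non-adaptive algorithm does if $s<1/(2\sqrt c)$. So the two thresholds differ when $c<1/4$.
\end{claim}

\begin{proof}
If $s>1$, there is $b\in(0,c/3)$ such that, with high probability, the graph of all positive answers has a component with at least $bn$ elements. Run breadth-first search from a random element, querying each processed element against all others. Stop when $\lfloor bn\rfloor$ elements have been reached or the component is exhausted. This uses at most $bn^2$ queries. With probability at least $b-o(1)$, it finds $\lfloor bn\rfloor$ elements of one cluster.

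For a fixed query graph $A$, the answers can be simulated from an oracle that reveals the true relation of each queried pair with probability $2s/n$ and is otherwise silent. Given its output, $x_ux_v$ has conditional mean zero unless $u$ and $v$ are joined by a path of revealed pairs. So
\[
n^2\Phi\le\sum_{l\ge0}(2s/n)^l\,\mathbf 1^TA^l\mathbf 1\le\frac n{1-2s\sqrt c},
\]
and $\Phi\to0$.
\end{proof}

We have not determined the adaptive threshold at bounded degree, the best accuracy above the threshold, or the threshold for polynomial time algorithms.

\appendix
\section{Proof of Lemma~\ref{lem:stable}}\label{app}

Assume $\Phi(Y_t)\to0$, and let $W=W_\beta$ with $\beta$ from Lemma~\ref{lem:fixed}. The lemma follows from the next claim.

\begin{claim}\label{cl:transfer}
$\cK(W\mid Y_t)=o(n)$.
\end{claim}

Indeed, \eqref{eq:W}, \eqref{eq:chain} and data processing then give
\[
\tfrac14\beta n\,\Phi(Y_t,X)-O(1)\le\cK(W\mid Y_t)+I(W;X\mid Y_t)\le o(n)+I(\sigma;X\mid Y_t).
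\]

To prove Claim~\ref{cl:transfer}, we condition from the start on a coarse description of the queries that the algorithm will make. This conditioning changes the law of the answers. We first show that the change does not make them more informative.

\subsection{Conditioning on a summary of the future}

\begin{claim}\label{cl:advice}
Let $U$ be a function of $Y_t$ that takes $e^{O(n)}$ values. Then $I(\sigma;U)=o(n)$. Moreover, there are numbers $\epsilon_j\ge0$ with $\sum_{j\le t}\epsilon_j=o(n)$ such that
\[
I(X;y_j\mid Y_{j-1},U)\le\frac{\delta^2}2\,\E\big(\E[\kappa_j\mid Y_{j-1},U,X]\big)^2+\epsilon_j
\]
for every $j\le t$ and every $X$ that is conditionally independent of $y_j$ given $(\sigma,Y_{j-1},U)$.
\end{claim}

\begin{proof}
Let $\mu_j=\law(y_j\mid Y_{j-1},U)$, $\mu_j^\sigma=\law(y_j\mid\sigma,Y_{j-1},U)$ and $b_j=\E_{\mu_j}\xi$. By the chain rule,
\[
\sum_j\E\,\KL(\mu_j\|\mu_0)=I(U;Y_t)+\KL(\law(Y_t)\,\|\,\mu_0^{\otimes t})=O(n).
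\]
Fix $\ell\ge1$. For large $n$ and every real $a$ with $|a|\le C$, the entropy inequality gives $\ell\delta ab_j\le\KL(\mu_j\|\mu_0)+\ell^2\delta^2a^2$. This holds pointwise, so $a$ may be random. Taking $a=\mathrm{sign}(b_j)$ gives
\begin{equation}\label{eq:b}
\delta\sum_j\E|b_j|=O(n).
\end{equation}
Now take $a=\E[\kappa_j\mid Y_t]$. Since $b_j$ is a function of $Y_t$, \eqref{eq:phi} gives $\delta\sum_j\E\kappa_jb_j\le O(n)/\ell+\ell\delta^2n^2\Phi(Y_t)$. As $\ell$ is arbitrary, $\delta\sum_j\E\kappa_jb_j\le o(n)$.

Define the probability law
\[
\tilde\mu_j^\sigma(y)=\mu_j(y)\,\frac{1+\delta\kappa_j\xi(y)}{1+\delta\kappa_jb_j}.
\]
We have $I(\sigma;U)+I(\sigma;Y_t\mid U)=I(\sigma;Y_t)\le\sum_j\E\log(1+\delta\kappa_j\xi(y_j))$. Hence
\begin{equation}\label{eq:tilt}
I(\sigma;U)+\sum_j\E\,\KL(\mu_j^\sigma\|\tilde\mu_j^\sigma)\le\sum_j\E\log(1+\delta\kappa_jb_j)\le o(n).
\end{equation}
This proves the first assertion.

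Let $\cH=(Y_{j-1},U,X)$. The law of $y_j$ given $\cH$ is $\mu=\E[\mu_j^\sigma\mid\cH]$. Put $\tilde\mu=\E[\tilde\mu_j^\sigma\mid\cH]=\mu_j(1+g)$, where
\[
g=\delta\,\E\Big[\frac{\kappa_j}{1+\delta\kappa_jb_j}\,\Big|\,\cH\Big](\xi-b_j)=\delta\big(\E[\kappa_j\mid\cH]+o(1)\big)(\xi-b_j).
\]
For $0<\alpha\le1$, the entropy inequality applied to $\alpha\log(1+g)$ gives
\[
\KL(\mu\|\mu_j)=\KL(\mu\|\tilde\mu)+\E_\mu\log(1+g)\le\Big(1+\frac1\alpha\Big)\KL(\mu\|\tilde\mu)+\frac1\alpha\log\E_{\mu_j}(1+g)^{1+\alpha}.
\]
Since $\E_{\mu_j}g=0$ and $\max|g|\to0$, the last term is at most $\frac12(1+\alpha+o(1))\E_{\mu_j}g^2$, uniformly in $\alpha$. Also $\mathrm{Var}_{\mu_j}\xi\le1+|b_j|/\sqrt{p(1-p)}$. Take expectations and use the joint convexity of $\KL$. The required inequality follows with
\[
\epsilon_j=\Big(1+\frac1\alpha\Big)\E\,\KL(\mu_j^\sigma\|\tilde\mu_j^\sigma)+C\delta^2\Big(\alpha+o(1)+\frac{\E|b_j|}{\sqrt{p(1-p)}}\Big).
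\]
Recall that $\delta/\sqrt{p(1-p)}\to0$. By \eqref{eq:b} and \eqref{eq:tilt}, $\sum_j\epsilon_j=o(n)$ if $\alpha=\alpha_n\to0$ slowly enough.
\end{proof}

\subsection{Proof of Claim~\ref{cl:transfer}}
Fix $\varepsilon_0\in(0,1)$ and a large integer $L$. Put $\tau=1/L$ and $\gamma=\tau^4$. Choose times $0=t_0\le\dots\le t_L=t$ with gaps at most $2\tau n^2$. Let $A^i$ be the graph queried in the $i$th block of steps. Let $P$ satisfy \eqref{eq:reg} for all the $A^i$, and put $\bar A^i=PA^iP$. The summary $U=(P,\bar A^1,\dots,\bar A^L)$ takes at most $J^nn^{O(1)}$ values, so Claim~\ref{cl:advice} applies to it.

Given $U$, draw $N^i=N(\delta^2\bar A^i)$ with independent noises. Define
\[
D^i=(W,Z_\varepsilon,N^{i+1},\dots,N^L),\qquad K_i=\cK(D^i\mid Y_{t_i},U).
\]
In $K_i$, the first $i$ blocks are adaptive answers and the others have been replaced by Gaussian observations. Note that $\cK(W\mid Y_t)\le K_L$. We bound $K_0$ and then the increments $K_i-K_{i-1}$, on average over $\varepsilon\in[0,\varepsilon_0]$.

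\head{Step 1: The non-adaptive end.}
Let $\ell_U$ be the density, relative to pure noise, that $D^0$ would have given $U$ if $\sigma$ were independent of $U$. Put $f_U(\sigma)=\E[\log\ell_U(D^0)\mid\sigma,U]$. By data processing, $K_0\le I(\sigma;U)+\E f_U(\sigma)$.

The observations involving any one element have bounded total strength. So changing one label changes $f_U$ by at most $C$. By McDiarmid's exponential moment bound and the entropy inequality, replacing $\sigma$ by a copy independent of $U$ changes $\E f_U(\sigma)$ by at most $C\sqrt{nI(\sigma;U)}=o(n)$.

After this replacement, the value given $U$ is $\cK(N(\delta^2PAP),W,Z_\varepsilon)$ for a fixed graph $A\in\cG_n$. Off the diagonal, $PAP$ is entrywise at most the average of $A$ over the permutations that preserve each part of $P$. By monotonicity, convexity and symmetry, the value is at most $\cK(N(\delta^2A),W,Z_\varepsilon)$. Lemma~\ref{lem:fixed}(a) now gives
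\begin{equation}\label{eq:K0}
K_0\le C\varepsilon_0^2n+o(n).
\end{equation}

\head{Step 2: Fields.}
Fix $i$ and write $\bar A=\bar A^i$. Put
\[
\cF=(Y_{t_{i-1}},U,D^i),\qquad K^\circ=\cK(D^i\mid Y_{t_{i-1}},U),\qquad m_u=\E[x_u\mid\cF],\qquad w_u=\Lambda m_u .
\]
Then $K_{i-1}=K^\circ+\cK(N^i\mid\cF)$.

A \emph{field} at $u$ with matrix $\Gamma\succeq0$ is the observation $\Gamma^{1/2}x_u+g$, where $g$ is a standard Gaussian vector. Two independent fields at $u$ are equivalent to one field with the sum of their matrices, both for the posterior and for $\cK$. A field with a smaller matrix can be generated from one with a larger matrix by adding noise.

We compare both $N^i$ and the $i$th block of answers with the collection $X$ of fields with matrices
\[
\Gamma_u=\delta^2\sum_{v\ne u}\bar A_{uv}w_vw_v^T .
\]
Let $X^+$ be the fields with the larger matrices $(C\delta^2\sum_v\bar A_{uv}+\sqrt\gamma)I\succeq\Gamma_u+\sqrt\gamma I$. These larger matrices depend only on $U$. Put
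\[
\cF^+=(\cF,Y_{t_i},N^i,X^+),\qquad d_u=\E[x_u\mid\cF^+]-m_u,\qquad\chi_{uv}=\|\Cov(x_u,x_v\mid\cF^+)\|_F .
\]
Call data $\cH$ \emph{intermediate} if it contains $\cF$ and is generated from $\cF^+$ using independent randomness. For such data let $m'=\E[x\mid\cH]$ and
\[
r_{uv}^\cH=(\E[\kappa_{uv}\mid\cH])^2-(m'_u\cdot w_v)^2-(m'_v\cdot w_u)^2+(m_u\cdot w_v)^2 .
\]
This is symmetric in $u$ and $v$. We have
\[
\E[\kappa_{uv}\mid\cH]-m'_u\cdot w_v=\E[x_u^T\Lambda(x_v-m_v)\mid\cH],\qquad m'_v\cdot w_u-m_u\cdot w_v=(m'_v-m_v)\cdot w_u .
\]
Conditioning first on $\cF^+$ in both expressions gives
\begin{equation}\label{eq:rem}
|r_{uv}^\cH|\le C\,\E[\,|d_v|+\chi_{uv}\mid\cH\,].
\end{equation}
Only one endpoint appears in $|d_v|$, and we may choose which. This matters because an element can receive order $n$ queries within a single block. Define
\[
\Sigma=\frac{\delta^2}2\E\sum_{u<v}\bar A_{uv}(m_u\cdot w_v)^2,\qquad
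\mathrm{err}_i=\sqrt{\tau^{4/3}n\,\E|d|^2}+\tau^{4/3}n+\delta^2\,\E\sum_{u,v}\chi_{uv}.
\]

\head{Step 3: Gaussian pairs versus fields.}
For $a\in[0,1]$, observe each $\kappa_{uv}$ with strength $a\delta^2\bar A_{uv}$. Also observe each of $w_v\cdot x_u$ and $w_u\cdot x_v$ with strength $(1-a)\delta^2\bar A_{uv}$. Together with $\cF$, this is intermediate data $\cH_a$. By \eqref{eq:immse},
\[
\cK(N^i\mid\cF)-\cK(X\mid\cF)=-\Sigma+\frac{\delta^2}2\int_0^1\E\sum_{u<v}\bar A_{uv}\,r_{uv}^{\cH_a}\,da .
\]
Call $v$ light if $\sum_u\bar A_{uv}\le\tau^{1/3}n$. At most $C\tau^{2/3}n$ elements are not light, so the pairs with no light endpoint have total weight at most $C\tau^{4/3}n^2$. For every other pair, use \eqref{eq:rem} with a light endpoint as $v$. The total weight is at most $C\tau n^2$, so by Cauchy--Schwarz the weighted sum of these $|d_v|$ is at most $C\sqrt{\tau n^2\cdot\tau^{1/3}n\,|d|^2}$. Hence
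\begin{equation}\label{eq:gauss}
K_{i-1}\ge K^\circ+\cK(X\mid\cF)-\Sigma-C\,\mathrm{err}_i .
\end{equation}

\head{Step 4: Adaptive answers versus fields.}
Start the block with fields $X_{t_{i-1}}$ whose matrices are $\Gamma_u+\sqrt\gamma I$. When step $j$ asks $\{u,v\}$, subtract $\delta^2w_vw_v^T$ from the matrix at $u$ and $\delta^2w_uw_u^T$ from the matrix at $v$. If either result would not be positive semidefinite, subtract nothing and call the step \emph{skipped}. Idle steps subtract nothing. Let $X_j$ be the resulting fields, and put
\[
G_j=\cK(D^i,X_j\mid Y_j,U),\qquad\cH_j=(Y_{j-1},U,D^i,X_j).
\]
By \eqref{eq:chain} and \eqref{eq:immse}, $G_{t_{i-1}}\le K^\circ+\cK(X\mid\cF)+C\sqrt\gamma\,n$ and $G_{t_i}\ge K_i$.

The matrices of $X_j$ are determined by $(Y_{j-1},U,D^i)$. So $(D^i,X_j)$ is conditionally independent of $y_j$ given $(\sigma,Y_{j-1},U)$. We may generate $X_j$ from $X^+$, which makes $\cH_j$ intermediate.

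Consider a step that asks $\{u,v\}$ and is not skipped. Then $X_{j-1}$ is equivalent to $X_j$ together with observations $O_j$ of $w_v\cdot x_u$ and $w_u\cdot x_v$, each of strength $\delta^2$. By \eqref{eq:chain},
\[
G_j-G_{j-1}=I(D^i,X_j;y_j\mid Y_{j-1},U)-\cK(O_j\mid\cH_j).
\]
Claim~\ref{cl:advice} bounds the first term. By \eqref{eq:immse} and convexity, the second is at least $\frac{\delta^2}2\E[(m'_u\cdot w_v)^2+(m'_v\cdot w_u)^2]$, where $m'=\E[x\mid\cH_j]$. The pair asked and the type of the step are determined by $\cH_j$, and we take $O_j$ to be pure noise in idle and skipped steps. Summing over the block gives
\[
G_{t_i}-G_{t_{i-1}}\le\frac{\delta^2}2\,\E\sum_{j\text{ asks }\{u,v\}}\big(r_{uv}^{\cH_j}-(m_u\cdot w_v)^2\big)+C\delta^2\,\E\,\#\{\text{skipped steps}\}+o(n).
\]
We bound the three contributions in turn.
\begin{enumerate}
\item The function $(m_u\cdot w_v)^2$ is a sum of boundedly many products of a bounded function of $u$ and a bounded function of $v$. By \eqref{eq:reg}, these terms contribute at most $-\Sigma+C\gamma n$ for large $n$.
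\item Again by \eqref{eq:reg}, $\sum_u\|\delta^2\sum_vA^i_{uv}w_vw_v^T-\Gamma_u\|\le C\gamma n$ for large $n$. A skipped step has an endpoint whose term in this sum exceeds $\sqrt\gamma$. There are at most $C\sqrt\gamma\,n$ such elements, and hence at most $C\sqrt\gamma\,n^2$ skipped steps.
\item Call a step light if one of its endpoints has appeared in fewer than $\tau^{1/3}n$ earlier steps of the block. Use \eqref{eq:rem} with that endpoint as $v$. This choice is determined by $Y_{j-1}$, and each element is chosen at most $\tau^{1/3}n+1$ times. The other queries lie within a set of $C\tau^{2/3}n$ elements. As in Step 3, the terms $r^{\cH_j}_{uv}$ contribute at most $C\,\mathrm{err}_i$.
\end{enumerate}
Since $\sqrt\gamma\le\tau^{4/3}$, we obtain $K_i\le K^\circ+\cK(X\mid\cF)-\Sigma+C\,\mathrm{err}_i+o(n)$. Together with \eqref{eq:gauss}, this gives
\begin{equation}\label{eq:incr}
K_i-K_{i-1}\le C\,\mathrm{err}_i+o(n),
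\end{equation}
uniformly in $\varepsilon$.

\head{Step 5: Summing the errors.}
From now on expectations include an average over $\varepsilon\in[0,\varepsilon_0]$. Apart from $Z_\varepsilon$, nothing in $\cF$ or $\cF^+$ depends on $\varepsilon$, so \eqref{eq:pin} and \eqref{eq:susc} apply. By \eqref{eq:pin} and Cauchy--Schwarz, the last term of $\mathrm{err}_i$ is $o(n)$.

The Gaussian observations are conditionally independent of $Y_t$ given $(\sigma,U)$. Also, $N^i$ and $X^+$ have total strength at most $C\tau n$. So by \eqref{eq:susc}, the vector $d=d^i$ of block $i$ satisfies
\[
\E|d^i|^2\le\frac2{\varepsilon_0}\big(I(\sigma;Y_{t_i}\mid Y_{t_{i-1}},U)+C\tau n\big).
\]
The mutual informations sum to at most $n\log k$. Hence $\sum_i\E|d^i|^2\le Cn/\varepsilon_0$, and Cauchy--Schwarz gives $\sum_i\mathrm{err}_i\le Cn\,\tau^{1/6}/\sqrt{\varepsilon_0}+o(n)$. With \eqref{eq:K0} and \eqref{eq:incr},
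\[
\limsup_{n\to\infty}\frac1n\cK(W\mid Y_t)\le C\varepsilon_0^2+\frac{C\tau^{1/6}}{\sqrt{\varepsilon_0}} .
\]
Letting $\tau\to0$ and then $\varepsilon_0\to0$ proves Claim~\ref{cl:transfer}, and with it Lemma~\ref{lem:stable}. \qed

\end{document}
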